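# A SHARP LOWER BOUND ON THE NUMBER OF AUXILIARY VARIABLES FOR LOCALLY EXACT RELAXATIONS OF MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation scheme of Veelken and Ulbrich for mathematical programs with equilibrium constraints (MPEC) enlarges each of the $p$ complementarity sets only near its corner. Its subproblems are degenerate, and their approximate solutions can approach nonstationary points. We determine how many auxiliary variables a smooth reformulation needs in order to remove these defects. If a relaxed set has an interior point and is exact near some point, then every formulation of it whose feasible set is connected and which satisfies the LICQ, the MFCQ, or merely CAKKT-regularity everywhere has at least $p$ auxiliary variables. For monotone pairwise relaxations, every formulation with fewer than $p$ auxiliary variables that admits multipliers and creates no new stationary points passes the usual stopping test, with any tolerance, near a nonstationary point of an MPEC with a strongly convex quadratic objective. Both bounds are attained. We construct a formulation of the Veelken–Ulbrich relaxation with $p$ auxiliary variables that has the same stationary points and locally inherits the LICQ and the MFCQ from their MPEC counterparts. Under the MPEC-MFCQ, its inexact solutions have C-stationary limits if the tolerance tends to zero faster than the relaxation parameter.

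## 1. Introduction

This paper is concerned with the mathematical program with equilibrium constraints (MPEC)

$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0,\quad 0\le x_1\perp x_2\ge 0 \tag{1.1}
$$

in the variables $x=(x_0,x_1,x_2)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^p$, with $p\ge1$ and twice continuously differentiable $f$, $g$, and $h$. Since standard constraint qualifications fail for (1.1), it is often replaced by a family of nonlinear programs (NLPs) with larger feasible sets. The relaxation $x_{1j}x_{2j}\le t$ of Scholtes [Sch01] gives regular NLPs, but it perturbs even the strictly complementary pairs. Veelken and Ulbrich [VU09] relax each pair only inside the triangle with vertices $(0,0)$, $(t,0)$, $(0,t)$. As a result, every strongly stationary point of (1.1) is stationary for their problem $R(t)$ for all small $t>0$.

This exactness comes with several known drawbacks. The Mangasarian–Fromovitz constraint qualification (MFCQ) fails for $R(t)$ wherever a pair lies in the unrelaxed region. Hoheisel, Kanzow, and Schwartz [HKS13] showed that the weaker Abadie condition holds locally under the MPEC-LICQ. Exact stationary points of $R(t)$ have C-stationary limits under mild constraint qualifications [VU09, HKS13]. However, Kanzow and Schwartz [KS15] showed that approximate stationary points may have limits that are only weakly stationary, whereas the scheme of Scholtes retains C-stationarity for suitable tolerances. Finally, it is reported in [VU09, Section 6] that SQP iterates can stall at the point $(t,0)$, where the relaxed region ends.

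It is natural to ask whether a different shape, or a different description of the same shape, avoids these difficulties. The description does matter. Lämmel and Shikhman [LS26] recover a tailored linear independence constraint qualification (LICQ) for another relaxation by describing its feasible set with nonsmooth functions. Stein [Ste12] represents the unrelaxed complementarity set as the projection of a smooth curve, using one auxiliary variable per pair, but the stationary points of that lifted problem correspond only to weakly stationary points. Levin, Kileel, and Boumal [LKB24] characterize the lifts to smooth manifolds that create no new stationary points. These works do not give lower bounds on the number of auxiliary variables.

We prove two such bounds for formulations by finitely many $C^1$ constraints.

- Suppose that a relaxed set has an interior point and is exact near some point. If a formulation of it has a connected feasible set and is CAKKT-regular everywhere, then it has at least $p$ auxiliary variables (Theorem 4.1). CAKKT-regularity is implied by the LICQ, the MFCQ, and the constant rank condition. The relaxation may couple the pairs.
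- Suppose that the pairs are relaxed separately by bounded monotone modifications, as in [VU09], and that the formulation admits multipliers and creates no new stationary points. If it has fewer than $p$ auxiliary variables, then the usual stopping test can accept a nonstationary point at the end of the relaxed region (Theorem 4.2). If the bounds $x_2\ge0$ are kept as constraints, no number of auxiliary variables prevents this.

We then show that $p$ auxiliary variables suffice. The problem $L(t)$ of Section 5 has the same stationary points as $R(t)$ and locally inherits the LICQ and the MFCQ from their MPEC counterparts (Theorem 5.1). Under the MPEC-MFCQ, its stopping test is reliable, and its inexact solutions have C-stationary limits for tolerances of order $o(t)$ (Theorem 6.1). Thus the exactness of [VU09] can be combined with the regularity known for the scheme of Scholtes. Our results are theoretical, and we make no claim about numerical performance.

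## 2. Preliminaries

A *stationary point* of an NLP is a KKT point. A point $w$ of a set $M$ is *B-stationary* for a function $F$ on $M$ if $\nabla F(w)^Td\ge0$ for all $d$ in the Bouligand tangent cone of $M$ at $w$. Norms without a subscript are Euclidean, and $\mathcal B_\delta(w)$ is the closed ball of radius $\delta$ about $w$.

For a feasible point $\bar x$ of (1.1), let $I_g(\bar x)$, $I_1(\bar x)$, and $I_2(\bar x)$ be the index sets of the vanishing components of $g(\bar x)$, $\bar x_1$, and $\bar x_2$. We write $e_{1j}$ and $e_{2j}$ for the gradients of the coordinate functions $x_{1j}$ and $x_{2j}$. Consider the linear combination

$$
\sum_{i\in I_g(\bar x)}\lambda_i\nabla g_i(\bar x)+\sum_i\mu_i\nabla h_i(\bar x)+\sum_{j\in I_1(\bar x)}\nu_{1j}e_{1j}+\sum_{j\in I_2(\bar x)}\nu_{2j}e_{2j}. \tag{2.1}
$$

**DEFINITION 2.1.** Let $\bar x$ be feasible for (1.1).

1. The *MPEC-LICQ* holds at $\bar x$ if (2.1) vanishes only for zero coefficients. The *MPEC-MFCQ* holds if this is true among coefficients with $\lambda\ge0$.
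2. The point $\bar x$ is *weakly stationary* if $\nabla f(\bar x)$ has the form (2.1) with $\lambda\ge0$. It is *C-stationary* if the coefficients can in addition be chosen with $\nu_{1j}\nu_{2j}\ge0$ for all $j\in I_1(\bar x)\cap I_2(\bar x)$. It is *strongly stationary* if they can be chosen with $\nu_{1j},\nu_{2j}\ge0$ for these $j$.

The program RNLP at $\bar x$ is obtained from (1.1) by replacing complementarity with $x_1,x_2\ge0$ together with $x_{1j}=0$ if $\bar x_{2j}>0$ and $x_{2j}=0$ if $\bar x_{1j}>0$. Strong stationarity is stationarity for RNLP. The *RNLP-SOSC* is the standard second order sufficient condition (SOSC) for this program. We denote the smallest positive component of $(\bar x_1,\bar x_2)$ by $\tau(\bar x)$, with $\tau(\bar x)=\infty$ if there is none.

Next we recall the relaxation of [VU09]. Fix a strictly convex $\theta\in C^2[-1,1]$ with $\theta(\pm1)=1$, $\theta'(\pm1)=\pm1$, and $\theta''(\pm1)=0$. For $t>0$ put

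$$
\phi(z)=\begin{cases}t\,\theta(z/t),&|z|<t,\\ |z|,&|z|\ge t.\end{cases}
$$

This function is positive, convex, and $C^2$. For $|z|<t$ it satisfies $\phi(z)>|z|$ and $|\phi'(z)|<1$. For a scalar pair, let

$$
\Phi(x_1,x_2)=x_1+x_2-\phi(x_1-x_2),
$$

$$
C=\{(x_1,x_2)\ge0:x_1x_2=0\},\qquad C(t)=\{(x_1,x_2)\ge0:\Phi(x_1,x_2)\le0\}.
$$

The problem $R(t)$ is (1.1) with complementarity replaced by $x_{1j}\ge0$, $x_{2j}\ge0$, $\Phi(x_{1j},x_{2j})\le0$ for all $j$. The following is contained in [VU09, Lemmas 4.1 and 4.3].

**THEOREM 2.1.** *A strongly stationary point $x^*$ of (1.1) is stationary for $R(t)$ whenever $0<t<\tau(x^*)$. For every $t>0$, a stationary point of $R(t)$ that is feasible for (1.1) is strongly stationary.*

For inexact solutions we use the notion of [KS15].

**DEFINITION 2.2.** A point $w$ is *$\varepsilon$-stationary* for the problem $\min F(w)$ s.t. $c(w)\ge0$, $b(w)=0$ if there are multipliers $\lambda,\mu$ such that, for all indices $i$,

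$$
\|\nabla F(w)-\nabla c(w)\lambda-\nabla b(w)\mu\|_\infty\le\varepsilon,
$$

$$
|b_i(w)|\le\varepsilon,\qquad c_i(w)\ge-\varepsilon,\qquad \lambda_i\ge-\varepsilon,\qquad |\lambda_ic_i(w)|\le\varepsilon .
$$

By the *stopping test* with tolerance $\varepsilon$ we mean $\varepsilon$-stationarity for the relaxed problem together with

$$
\operatorname{compl}(x):=\|\min(x_1,x_2)\|\le\varepsilon .
$$

It is modelled on the criterion in [VU09, Section 6].

## 3. Formulations

We write $y=(x_1,x_2)\in\mathbb R^{2p}$. For planar sets $D_j$, the product $D_1\times\dots\times D_p$ denotes the set of all $y$ with $(x_{1j},x_{2j})\in D_j$ for every $j$.

**DEFINITION 3.1.** Let $N=2p+k$ and $\pi(y,s)=y$ for $(y,s)\in\mathbb R^{2p}\times\mathbb R^k$. A *formulation* of $Y\subset\mathbb R^{2p}$ with $k$ *auxiliary variables* is a finite family of $C^1$ functions $c_i:\mathbb R^N\to\mathbb R$ whose feasible set

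$$
M=\{w\in\mathbb R^N:c_i(w)\ge0\ \text{for all } i\}
$$

satisfies $\pi(M)=Y$. Equations are included as pairs of inequalities.

For $w\in M$, let $I(w)=\{i:c_i(w)=0\}$, and let $K(w)$ be the convex cone generated by the gradients $\nabla c_i(w)$, $i\in I(w)$. For arbitrary $v,w\in\mathbb R^N$ put

$$
\operatorname{res}(v,w)=\inf_{\lambda\ge0}\Big(\Big\|v-\sum_i\lambda_i\nabla c_i(w)\Big\|^2+\Big(\sum_i\lambda_i|c_i(w)|\Big)^2\Big)^{1/2}.
$$

For $\bar w\in M$ define

$$
A(\bar w)=\{v:\ \operatorname{res}(v,w^l)\to0\ \text{for some sequence } w^l\to\bar w\ \text{in }\mathbb R^N\}.
$$

This is a cone that contains $K(\bar w)$. The inclusion $\nabla F(\bar w)\in A(\bar w)$ is the complementary approximate KKT (CAKKT) condition of [AMS10]. It implies that, for every $\varepsilon>0$, there are $\varepsilon$-stationary points arbitrarily close to $\bar w$. Splitting an equation into two inequalities changes neither $K$ nor $A$.

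**DEFINITION 3.2.** A formulation is *CAKKT-regular* at $\bar w\in M$ if $A(\bar w)=K(\bar w)$.

This is the weakest condition under which CAKKT implies KKT for all objectives [AMRS18]. It follows from each of the LICQ, the MFCQ, the constant rank condition, the constant positive linear dependence condition, and cone continuity [AMRS16, AMRS18]. Here these conditions may be verified before the equations are split.

The constraints of $R(t)$ are not CAKKT-regular. The reason is a cancellation of multipliers, as in [KS15], at the point where the stalling in [VU09] occurs.

**EXAMPLE 3.1.** Let $p=1$ and $f=-x_1$, and consider the point $(\zeta,0)$ with $0<\zeta<t$. With $\xi=1/(1-\phi'(\zeta))$ and $\nu_2=\xi(1+\phi'(\zeta))$ we have

$$
\nabla f-\nu_2(0,1)^T+\xi\nabla\Phi(\zeta,0)=0 .
$$

Convexity gives $t=\phi(t)\ge\phi(\zeta)+\phi'(\zeta)(t-\zeta)$, and hence $|\xi\Phi(\zeta,0)|\le t-\zeta$. Thus $(\zeta,0)$ passes the stopping test with tolerance $t-\zeta$, although $f$ decreases at unit rate along the feasible axis.

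To treat all formulations at once, we use a dual description of $A(\bar w)$. If a vector lies outside this cone, one can move against it without activating any further constraint. For $L>0$ let

$$
\mathcal D_L(w)=\{d\in\mathbb R^N:\ \|d\|\le L,\ \ \nabla c_i(w)^Td\ge-L|c_i(w)|\ \text{for all } i\}.
$$

**LEMMA 3.1.**

1. *Let $\bar w\in M$, and let $V\subset\mathbb R^N$ be compact and disjoint from $A(\bar w)$. There are $\delta,L>0$ such that for all $w\in\mathcal B_\delta(\bar w)$ and $v\in V$ some $d\in\mathcal D_L(w)$ satisfies $v^Td\le-1$.*
2. *If $w(\cdot)$ is absolutely continuous on $[0,T]$, $w(0)\in M$, and $w'(\sigma)\in\mathcal D_L(w(\sigma))$ almost everywhere, then $w(\sigma)\in M$ and $I(w(\sigma))\subset I(w(0))$ for all $\sigma\in[0,T]$.*

*Proof.* The function $\operatorname{res}$ is 1-Lipschitz in $v$. By compactness of $V$, there is therefore $\delta>0$ with $\operatorname{res}(v,w)\ge\delta$ on $V\times\mathcal B_\delta(\bar w)$. Indeed, otherwise some point of $V$ would belong to $A(\bar w)$.

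Now $\operatorname{res}(v,w)$ is the distance from $(v,0)\in\mathbb R^{N+1}$ to the closed convex cone generated by the vectors $(\nabla c_i(w),|c_i(w)|)$. The unit vector $(\tilde d,\beta)$ pointing from $(v,0)$ to its projection onto this cone satisfies

$$
\nabla c_i(w)^T\tilde d+\beta|c_i(w)|\ge0\quad\text{for all } i,\qquad v^T\tilde d=-\operatorname{res}(v,w)\le-\delta .
$$

Since $\beta\le1$, the first assertion holds with $L=1/\delta$ and $d=L\tilde d$.

For the second assertion, the function $\psi=c_i\circ w$ satisfies $\psi'\ge-L|\psi|$ almost everywhere and $\psi(0)\ge0$. Gronwall's inequality, applied to $\max(-\psi,0)$, gives $\psi\ge0$. It follows that $\psi(\sigma)\ge e^{-L\sigma}\psi(0)$. □

For an index set $J$, let $S_J$ be the set of points at which the functions $c_i$, $i\in J$, vanish and have linearly independent gradients. If nonempty, it is a $C^1$ submanifold of dimension $N-|J|$. We call $J\subset I(\bar w)$ a *basis at $\bar w$* if the gradients $\nabla c_i(\bar w)$, $i\in J$, form a basis of the span of $K(\bar w)$.

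**LEMMA 3.2.** *Let $\bar w\in M$, and let $P$ be a matrix with $N$ columns such that $P^Ta\notin A(\bar w)$ for all $a\ne0$.*

1. *There are $\varepsilon,L>0$ with the following property. For all $w^0\in M\cap\mathcal B_\varepsilon(\bar w)$ and all $\zeta$ with $\|Pw^0-\zeta\|\le\varepsilon$, there is $w^1\in M$ with*
$$
Pw^1=\zeta,\qquad \|w^1-w^0\|\le L\|Pw^0-\zeta\|,\qquad I(w^1)\subset I(w^0).
$$
2. *Suppose that $I(w)=I(\bar w)$ for all $w\in M$ near $\bar w$ with $Pw=P\bar w$. Then $I(w)=I(\bar w)$ for all $w\in M$ near $\bar w$. In particular, $M$ is contained in $S_J$ near $\bar w$ for every basis $J$ at $\bar w$.*

*Proof.* Both assertions are trivial if $P$ has no rows. Otherwise, apply Lemma 3.1 to $V=\{P^Ta:\|a\|=1\}$. On $\mathcal B_\delta(\bar w)$, the map

$$
\mathcal F(w)=\{d\in\mathcal D_L(w):\ (Pw-\zeta)^TPd\le-\|Pw-\zeta\|\}
$$

has closed graph and convex values. These are nonempty by Lemma 3.1 if $Pw\neq\zeta$, and they contain $0$ if $Pw=\zeta$.

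Put $T=\delta/(4L)$ and $\varepsilon=\min(\delta/2,T)$. By Lemma A.1, the inclusion $w'\in\mathcal F(w)$, $w(0)=w^0$, has a solution on $[0,T]$. As long as $\|Pw(\sigma)-\zeta\|$ is positive, its derivative is at most $-1$ almost everywhere. Hence it vanishes at some time $\sigma_1\le\|Pw^0-\zeta\|$. By the second part of Lemma 3.1, the point $w^1=w(\sigma_1)$ has the required properties.

For the second assertion take $\zeta=P\bar w$. If $w^0\in M$ is close to $\bar w$, then so is $w^1$. Therefore

$$
I(\bar w)=I(w^1)\subset I(w^0)\subset I(\bar w),
$$

where the last inclusion holds by continuity. □

## 4. Lower Bounds

A locally exact relaxation has dimension $2p$ in one place and dimension $p$ in another. We first show that a connected CAKKT-regular feasible set cannot change its dimension in this way. Under the MFCQ this is classical, because the feasible set is then a topological manifold with boundary [GJR86]. Under CAKKT-regularity the active gradients need not have constant rank, and we use Kneser's theorem instead.

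Call $w\in M$ a *manifold point* if $M$ is a $C^1$ submanifold near $w$.

**LEMMA 4.1.** *Let $M$ be nonempty and connected, and let the formulation be CAKKT-regular at every point of $M$. Then there is an integer $\Delta$ such that*

1. *the manifold points are dense in $M$, and $M$ has dimension $\Delta$ at each of them;*
2. *$M$ is contained in finitely many $C^1$ submanifolds of dimension at most $\Delta$.*

*Proof.* Call $\bar w\in M$ *pure* if it has a neighbourhood in $M$ in which the manifold points are dense and all have the same dimension $\Delta(\bar w)$. The pure points form a relatively open set, on which $\Delta(\cdot)$ is locally constant. Since $M$ is connected, the first assertion follows once every $\bar w\in M$ is shown to be pure. We use induction on $|I(\bar w)|$.

*Case 1: $K(\bar w)$ is a subspace.* This includes the case $I(\bar w)=\emptyset$. Let the rows of $P$ be a basis of $K(\bar w)^\perp$. Since $A(\bar w)=K(\bar w)$, Lemma 3.2 applies.

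Every tangent direction of $M$ at $\bar w$ has a nonnegative inner product with all vectors of $K(\bar w)$, and so lies in $K(\bar w)^\perp$. As $P$ is injective on this space, $\bar w$ is isolated in $\{w\in M:Pw=P\bar w\}$. By the second part of Lemma 3.2, $M\subset S_J$ near $\bar w$, where $J$ is a basis at $\bar w$.

The tangent space of $S_J$ at $\bar w$ is $K(\bar w)^\perp$, so $P$ is injective on $S_J$ near $\bar w$. Let $w\in S_J$ be close to $\bar w$. The first part of Lemma 3.2, with $w^0=\bar w$ and $\zeta=Pw$, gives $w^1\in M$ close to $\bar w$ with $Pw^1=Pw$. Hence $w=w^1\in M$. Thus $M=S_J$ near $\bar w$, and $\bar w$ is pure.

*Case 2: $K(\bar w)$ is not a subspace.* Then there is $i_0\in I(\bar w)$ with $-\nabla c_{i_0}(\bar w)\notin K(\bar w)=A(\bar w)$. By Lemma 3.1, there are $\delta,L>0$ such that

$$
\mathcal F(w)=\{d\in\mathcal D_L(w):\ \nabla c_{i_0}(\bar w)^Td\ge1\}
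$$

is nonempty on $\mathcal B_\delta(\bar w)$. This map has closed graph and convex values. Decrease $\delta$ so that $\|\nabla c_{i_0}(w)-\nabla c_{i_0}(\bar w)\|\le1/(2L)$ on the ball and $I(w)\subset I(\bar w)$ at its feasible points. Put $T=\delta/(4L)$.

Consider a solution of $w'\in\mathcal F(w)$ that starts in $M\cap\mathcal B_{\delta/2}(\bar w)$. It stays in $M$ and satisfies $c_{i_0}(w(\sigma))\ge\sigma/2$. For $\sigma>0$ it therefore has fewer active constraints than $\bar w$. By the induction hypothesis, $w(\sigma)$ is pure for $0<\sigma\le T$, and so $\Delta(w(\sigma))$ is constant on $(0,T]$.

By part 3 of Lemma A.1, the endpoints $w(T)$ of the solutions starting at $\bar w$ form a connected set. Thus $\Delta(\cdot)$ takes a single value $\bar\Delta$ on them. The same value is taken at the endpoint of every solution that starts in $M$ sufficiently close to $\bar w$. Otherwise, part 2 of Lemma A.1 would give endpoints with values different from $\bar\Delta$ that converge to an endpoint with value $\bar\Delta$, contrary to local constancy.

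Letting $\sigma\downarrow0$, we see that every $w^0\in M$ near $\bar w$ is a limit of pure points of dimension $\bar\Delta$, and hence of manifold points of dimension $\bar\Delta$. If $w^0$ is itself a manifold point, its dimension must also be $\bar\Delta$. So $\bar w$ is pure, which completes the induction.

For the second assertion, let $J$ be a basis at an arbitrary $\bar w\in M$. Let the $N-|J|$ rows of $P$ be a basis of the orthogonal complement of the span of $K(\bar w)$. Choose a manifold point $w^0$ close to $\bar w$. By Lemma 3.2, $P$ maps every neighbourhood of $w^0$ in $M$ onto a neighbourhood of $Pw^0$ in $\mathbb R^{N-|J|}$. A $C^1$ image of a manifold in a space of higher dimension is a Lebesgue null set, so $N-|J|\le\Delta$. Since $\bar w\in S_J$ and there are only finitely many sets $J$, the assertion follows. □

**THEOREM 4.1.** *Let $Y\subset\mathbb R^{2p}$ have an interior point, and suppose that $\emptyset\ne Y\cap O\subset C^p$ for some open set $O$. Consider a formulation of $Y$ with $k$ auxiliary variables whose feasible set $M$ is connected. If it is CAKKT-regular at every point of $M$, then $k\ge p$.*

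*Proof.* Let $\Delta$ be as in Lemma 4.1. If $\Delta<2p$, then $Y=\pi(M)$ would be a null set by the second part of that lemma. Hence $\Delta\ge2p$.

The set $M\cap\pi^{-1}(O)$ is nonempty and open in $M$. By the first part of the lemma, it contains a manifold of dimension $\Delta$. It is also contained in $C^p\times\mathbb R^k$, and thus in finitely many subspaces of dimension $p+k$. Therefore $2p\le\Delta\le p+k$. □

The theorem applies to $Y=C(t)^p$ for every $\theta$ and $t>0$. It also applies with a separate parameter for each pair, as used in [VU09, Section 6]. Its three geometric assumptions are all needed.

**EXAMPLE 4.1.** The relaxation of Scholtes, which is not exact, satisfies the LICQ with $k=0$. So do the equations $\Phi(x_{1j},x_{2j})=0$, whose solution set has no interior point.

To see the role of connectedness, let $Y=(C\cup\operatorname{conv}\{(0,0),(t,0),(0,t)\})^p$. This is a union of $3^p$ polyhedra $\{y:\ell_i(y)\ge0\}$, where we may assume that the affine maps $\ell_i$ have the same number of components. Choose smooth functions $\beta_i$ on $\mathbb R$ that equal $1$ near $i$ and $0$ near all other integers. Then

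$$
\prod_{i=1}^{3^p}(s-i)=0,\qquad \sum_{i=1}^{3^p}\beta_i(s)\ell_i(y)\ge0
$$

is a formulation of $Y$ with $k=1$. It satisfies the constant rank condition, and its feasible set is disconnected.

The last formulation merely enumerates pieces, and a point that is stationary on one piece need not be stationary on $Y$. Our second bound excludes this behaviour instead of assuming connectedness. It also gives a more concrete failure: the objective depends only on $y$, and the offending point is feasible for the MPEC.

**DEFINITION 4.1.** A set $D$ with $C\subsetneq D\subset\mathbb R^2_+$ is a *monotone local relaxation* if $D\setminus C$ is bounded and $[0,\alpha]\times[0,\beta]\subset D$ for all $(\alpha,\beta)\in D$. Its *reach* is

$$
\sup\{\alpha:\ (\alpha,\beta)\in D\ \text{for some }\beta>0\}\in(0,\infty).
$$

The set $C(t)$ is a monotone local relaxation with reach $t$, since $\Phi$ is nondecreasing in both arguments.

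**ASSUMPTIONS 4.1.**

1. For each $j$, every $w\in M$ with $x_{2j}=0$ is a stationary point of the problem $\min x_{2j}$ s.t. $c(w)\ge0$.
2. For each $v\in\mathbb R^{2p}$, if $w$ is B-stationary for $v^Ty$ on $M$, then $\pi(w)$ is B-stationary for $v^Ty$ on $Y$.

For $Y\subset\mathbb R^{2p}_+$, the first assumption only asks for multipliers at certain global minimizers. It holds under the Guignard condition, and also whenever the bounds $x_2\ge0$ are among the constraints. The second corresponds to the property "$1\Rightarrow1$" of [LKB24]. It is automatic for $k=0$.

**THEOREM 4.2.** *Let $Y=D_1\times\dots\times D_p$, where $D_j$ is a monotone local relaxation with reach $r_j$, and let $\bar y=(r,0)$. Consider a formulation of $Y$ with $k$ auxiliary variables that satisfies Assumptions 4.1. Suppose that $k<p$, or that some coordinate function $x_{2j}$ is one of the constraints $c_i$. Then there are $\bar w\in M$ and $a\in\mathbb R^p\setminus\{0\}$ with*

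$$
\pi(\bar w)=\bar y,\qquad (a,-a,0)\in A(\bar w). \tag{4.1}
$$

*Consequently, for the MPEC*

$$
\min\ a^T(x_1-x_2)+\tfrac12\|y-\bar y\|^2\quad\text{s.t.}\quad 0\le x_1\perp x_2\ge0, \tag{4.2}
$$

*the formulation passes the stopping test with every positive tolerance at points arbitrarily close to $\bar w$, although $\bar y$ is not weakly stationary.*

*Proof.* Define $P$ by $Pw=x_1-x_2$, so that $P^Ta=(a,-a,0)$. If $w\in M$ and $Pw=r$, then $x_{1j}=r_j+x_{2j}$ for all $j$. By the definition of $r_j$, this forces $x_{2j}=0$. Hence

$$
\Sigma:=\{w\in M:Pw=r\}=\{w\in M:\pi(w)=\bar y\}.
$$

This set is nonempty because $\bar y\in Y$. Choose $\bar w\in\Sigma$ with the smallest number of active constraints. By continuity and minimality, $I(w)=I(\bar w)$ for all $w\in\Sigma$ near $\bar w$.

Assume that (4.1) fails for all $a\ne0$. Then Lemma 3.2 shows that $I(w)=I(\bar w)$ for all $w\in M$ near $\bar w$. We claim that there are an open neighbourhood $U$ of $\bar w$ and a $C^1$ manifold $S\supset M\cap U$ such that

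$$
\text{at every point, } S \text{ has a normal vector of the form } (v,0) \text{ with } v\in\mathbb R^{2p}\setminus\{0\}. \tag{4.3}
$$

If $x_{2j}$ is one of the constraints, it is active at $\bar w$, and we take $S=\{w:x_{2j}=0\}$. Otherwise $k<p$. By the first assumption, $K(\bar w)$ contains $e_{21},\dots,e_{2p}$. A basis $J$ at $\bar w$ thus has at least $p$ elements, and $S=S_J$ has dimension at most $p+k<2p$. Its tangent spaces are mapped by $\pi$ to proper subspaces of $\mathbb R^{2p}$, which gives (4.3).

By the first part of Lemma 3.2, there is $w^1\in M\cap U$ with $0<(Pw^1)_j<r_j$ for all $j$. Let $(\alpha,\beta)$ be the $j$-th pair of $y^1=\pi(w^1)$, so that $\alpha>0$. If $\beta>0$, then $[0,\alpha]\times[0,\beta]\subset D_j$. If $\beta=0$, then $\alpha<r_j$, and $[0,\alpha]\times[0,\beta']\subset D_j$ for some $\beta'>0$. Thus $y^1$ is a vertex of a full-dimensional box contained in $Y$, and the tangent cone of $Y$ at $y^1$ spans $\mathbb R^{2p}$.

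Let $(v,0)$ be the normal vector (4.3) at $w^1$. Since $M\cap U\subset S$, the point $w^1$ is B-stationary on $M$ for both $v^Ty$ and $-v^Ty$. By the second assumption, $v$ is orthogonal to the tangent cone of $Y$ at $y^1$. Hence $v=0$, a contradiction. This proves (4.1).

The objective of (4.2), regarded as a function of $w$, has gradient $(a,-a,0)$ at $\bar w$, and $\operatorname{compl}(\bar y)=0$. So (4.1) gives the assertion about the stopping test. Finally, all components of $r$ are positive, so weak stationarity of $\bar y$ would require $a=0$. □

## 5. Lifted Relaxation

We now construct a formulation of $C(t)^p$ with $p$ auxiliary variables. By Theorem 4.2, it must imply the bounds on $x_1$ and $x_2$ without listing them. We first treat a scalar pair $y=(x_1,x_2)$ and write $z=x_1-x_2$. Since $\phi>0$, the functions

$$
u_1(z)=\frac{\phi(z)+z}{2\phi(z)},\qquad u_2(z)=\frac{\phi(z)-z}{2\phi(z)},\qquad \omega(z)=2\phi(z)u_1(z)u_2(z)
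$$

are $C^2$ and nonnegative, and $u_1+u_2=1$. With one auxiliary variable $s$, consider the system

$$
\begin{aligned}
E&:=\Phi(x_1,x_2)+s\,\omega(z)=0,\\
G_0&:=s\ge0,\qquad G_1:=1-s\,u_2(z)\ge0,\qquad G_2:=1-s\,u_1(z)\ge0 .
\end{aligned} \tag{5.1}
$$

We denote its solution set by $M_t\subset\mathbb R^3$. Direct substitution gives the identities

$$
-\Phi=-E+\omega G_0,\qquad 2x_1=E+2\phi u_1G_1,\qquad 2x_2=E+2\phi u_2G_2 \tag{5.2}
$$

on all of $\mathbb R^3$. For $y\in C(t)$, let $K_t(y)$ be the convex cone generated by the gradients of those functions among $-\Phi$, $x_1$, $x_2$ that vanish at $y$.

**LEMMA 5.1.** *For every $t>0$, the set $M_t$ is connected and projects onto $C(t)$. At every $(y,s)\in M_t$ the following holds.*

1. *The system (5.1) satisfies the LICQ.*
2. *A vector $(\nu,0)\in\mathbb R^2\times\mathbb R$ has the form*
$$
\kappa\nabla E+\sum_{i:\,G_i=0}\eta_i\nabla G_i
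$$
*with $\kappa\in\mathbb R$ and $\eta_i\ge0$ if and only if $\nu\in K_t(y)$. Without the sign conditions, the same holds with the span of $K_t(y)$ in place of $K_t(y)$.*
3. *Every $\nu\in K_t(y)$ satisfies $\nu_1\nu_2\ge0$.*

*Proof.* The equation $E=0$ determines $x_1+x_2$ from $(z,s)$. Hence $M_t$ is homeomorphic to the connected set $\{(z,s):0\le s\le1/\max(u_1(z),u_2(z))\}$.

Let $|z|<t$. Then $u_1,u_2,\omega>0$. By (5.2), the system is equivalent to $y\in C(t)$ and $s=-\Phi(y)/\omega(z)$. Moreover, $G_0$, $G_1$, $G_2$ vanish exactly when $-\Phi$, $x_1$, $x_2$ do, respectively.

Differentiating (5.2) shows that each active gradient $\nabla G_i$ is a positive multiple of the corresponding gradient of $-\Phi$, $x_1$, or $x_2$, plus a multiple of $\nabla E$. The gradients of $-\Phi$, $x_1$, $x_2$ have no $s$-component, whereas $\partial_sE=\omega>0$. This proves assertion 2.

On the coordinate axes we have $\Phi=|z|-\phi(z)<0$. So the active functions among $-\Phi$, $x_1$, $x_2$ are either a subset of $\{x_1,x_2\}$ or $-\Phi$ alone. The gradient $\nabla\Phi=(1-\phi',1+\phi')$ has positive components. In both cases the active gradients are independent and generate a cone on which $\nu_1\nu_2\ge0$. Assertions 1 and 3 follow.

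Now let $z\ge t$. The $C^1$ functions $u_2$ and $\omega$ vanish on $[t,\infty)$, and so do their derivatives. The system reduces to $x_2=0$, $0\le s\le1$, and $y\in C(t)$ is likewise equivalent to $x_2=0$. We have $G_1=1$ and

$$
\nabla E=(0,2,0),\qquad \nabla G_0=(0,0,1),\qquad \nabla G_1=0,\qquad \nabla G_2=(0,0,-1). \tag{5.3}
$$

At most one of $G_0$ and $G_2$ is active, and $K_t(y)=\{0\}\times\mathbb R$. All three assertions follow. The case $z\le-t$ is symmetric. □

**COROLLARY 5.1.** *Imposing (5.1) on each pair gives a formulation of $C(t)^p$ with $k=p$ that has a connected feasible set, satisfies the LICQ everywhere, and satisfies Assumptions 4.1. For this formulation, (4.1) has no solution with $a\neq0$. Hence the bounds in Theorems 4.1 and 4.2 are sharp.*

*Proof.* Connectedness and the LICQ pass to products. The LICQ gives multipliers at all B-stationary points, and thus the first of Assumptions 4.1. By part 2 of Lemma 5.1, a stationary point for $v^Ty$ projects to a stationary point for the original constraints of $C(t)^p$, and such a point is B-stationary. This gives the second assumption. Finally, $A(\bar w)=K(\bar w)$ by the LICQ, and $K_t((t,0))=\{0\}\times\mathbb R$. So (4.1) implies $a=0$. □

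Where $|z|>t$, the variable $s$ is not determined by $y$. To obtain isolated solutions, we allow a term in the objective that acts only in this region. Let

$$
\chi(\zeta)=\begin{cases}(1-\zeta^{-2})^3,&|\zeta|>1,\\ 0,&|\zeta|\le1,\end{cases}\qquad\quad \rho(z,s)=t\,\chi(z/t)\,\big(s-\tfrac12\big)^2 .
$$

The function $\chi$ is $C^2$ and satisfies $|\chi'|\le6\chi^{2/3}\le6\chi^{1/2}$. Fix $\gamma\ge0$ and write $z_j=x_{1j}-x_{2j}$. The lifted problem is

$$
L(t)\qquad
\begin{aligned}
\min_{x,s}\quad&f(x)+\gamma\sum_{j=1}^p\rho(z_j,s_j)\\
\text{s.t.}\quad&g(x)\ge0,\quad h(x)=0,\\
&(x_{1j},x_{2j},s_j)\ \text{satisfies (5.1)},\quad j=1,\dots,p .
\end{aligned}
$$

The choice $\gamma=0$, which leaves the objective unchanged, is allowed everywhere except in part 3 of the next theorem.

**THEOREM 5.1.**

1. *For every $t>0$, a point $x$ is stationary for $R(t)$ if and only if $(x,s)$ is stationary for $L(t)$ for some $s$.*
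2. *Let $\bar x$ be feasible for (1.1) and satisfy the MPEC-LICQ (MPEC-MFCQ). For every $t>0$, the LICQ (MFCQ) holds for $L(t)$ at all feasible points $(\bar x,s)$. Moreover, there are $\bar t>0$ and a neighbourhood $U$ of $\bar x$ such that it holds at all feasible points $(x,s)$ with $x\in U$ whenever $0<t\le\bar t$.*
3. *Let $x^*$ be strongly stationary and satisfy the MPEC-LICQ and the RNLP-SOSC. Put $s_j^*=2$ if $x^*_{1j}=x^*_{2j}=0$, and $s_j^*=1/2$ otherwise. If $\gamma>0$ and $0<t<\tau(x^*)$, then $(x^*,s^*)$ is a strict local minimizer of $L(t)$ at which the LICQ and the SOSC hold.*

*Proof.* 1. Let $(x,s)$ be stationary for $L(t)$. If $\gamma>0$ and $|z_j|>t$, then (5.3) and its symmetric counterpart show that $s_j$ is a stationary point of the strictly convex function $\rho(z_j,\cdot)$ on $[0,1]$. Hence $s_j=1/2$. In all cases, therefore, $\gamma\nabla\rho(z_j,s_j)=0$, and part 2 of Lemma 5.1 shows that $x$ is stationary for $R(t)$.

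Conversely, given a stationary point $x$ of $R(t)$, choose $s_j=1/2$ if $|z_j|\ge t$ and the unique feasible $s_j$ otherwise. Then $\nabla\rho(z_j,s_j)=0$ for all $j$, and the same lemma applies.

2\. Choose $U$ and $\bar t$ so that the following holds for all $x\in U$. The constraints $g_i$ that are inactive at $\bar x$ remain inactive. We have $z_j>\bar t$ if $\bar x_{1j}>0$, and $z_j<-\bar t$ if $\bar x_{2j}>0$. The assumed independence property of (2.1) persists when the gradients are evaluated at $x$. All three are open conditions.

Let $(x,s)$ be feasible for $L(t)$, where either $x=\bar x$, or $x\in U$ and $t\le\bar t$. Consider a vanishing linear combination of the active gradients. In the case of the MFCQ, let the coefficients of the inequalities be nonnegative.

The variable $s_j$ occurs only in the constraints of pair $j$. These therefore contribute a vector $(\nu_{1j},\nu_{2j},0)$, and by Lemma 5.1, $(\nu_{1j},\nu_{2j})$ lies in the span of $K_t((x_{1j},x_{2j}))$. Suppose that $\bar x_{1j}>0$. Then either $z_j\ge t$, or $x=\bar x$ and $x_{2j}\ge0$ is the only active constraint of this pair in $R(t)$. In both cases $\nu_{1j}=0$. Similarly, $\bar x_{2j}>0$ implies $\nu_{2j}=0$.

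The $x$-part of the combination thus has the form (2.1), with gradients evaluated at $x$. It follows that $\lambda$, $\mu$, and $\nu$ vanish. By part 1 of Lemma 5.1, so do the coefficients of the constraints (5.1).

3\. The point $(x^*,s^*)$ is feasible. Indeed, $-\Phi(0,0)/\omega(0)=2$, and all nonzero pairs satisfy $|z_j^*|>t$. Also $\rho(z_j^*,s_j^*)=0$ for all $j$.

Let $(x,s)$ be feasible and close to $(x^*,s^*)$. Then $x$ is feasible for RNLP at $x^*$, so the RNLP-SOSC gives $f(x)\ge f(x^*)+\alpha\|x-x^*\|^2$ for a constant $\alpha>0$. If $x^*_{1j}=x^*_{2j}=0$, then $s_j=-\Phi/\omega$ is a Lipschitz function of $x$ near $x^*$. For the other indices, $\rho(z_j,s_j)\ge\alpha'(s_j-s_j^*)^2$ with a constant $\alpha'>0$.

Hence the objective $F$ of $L(t)$ satisfies

$$
F(x,s)\ge F(x^*,s^*)+\alpha''\|(x,s)-(x^*,s^*)\|^2
$$

at all nearby feasible points, for some $\alpha''>0$. The LICQ holds by part 2. The second order necessary conditions for $F-\alpha''\|\cdot-(x^*,s^*)\|^2$ now give stationarity and the SOSC for $F$. □

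By part 1, Theorem 2.1 carries over to $L(t)$, as do the results of [VU09, HKS13] on C-stationarity of limits of exact stationary points. By part 3, a solution satisfying the assumptions stated there is a regular solution of one fixed NLP.

## 6. Convergence

We finally turn to inexact solutions of $L(t)$. The first part of the following theorem excludes the behaviour of Example 3.1. The second part is a guarantee of the kind that [KS15] establishes for the scheme of Scholtes and refutes for $R(t)$.

**THEOREM 6.1.** *Fix $\gamma\ge0$. Let $(x^l,s^l)$ be $\varepsilon_l$-stationary for $L(t_l)$, where $\varepsilon_l\to0$ and $x^l\to\bar x$.*

1. *If $t_l=t>0$ for all $l$ and $\operatorname{compl}(x^l)\to0$, then $\bar x$ is feasible for (1.1). If the MPEC-MFCQ holds at $\bar x$, then $\bar x$ is strongly stationary.*
2. *If $t_l\to0$ and $\varepsilon_l/t_l\to0$, then $\bar x$ is feasible for (1.1). If the MPEC-MFCQ holds at $\bar x$, then $\bar x$ is C-stationary.*

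*Proof.* In both parts, $g(\bar x)\ge0$ and $h(\bar x)=0$. Since $G_1+G_2=2-s$, we have $-\varepsilon_l\le s_j^l\le2+2\varepsilon_l$. Passing to a subsequence, we may assume that $s^l\to\bar s$ and $|s_j^l-1/2|\le2$.

1\. We have $\operatorname{compl}(\bar x)=0$, so $\bar x$ is feasible for (1.1). The point $(\bar x,\bar s)$ is feasible for $L(t)$ and satisfies the MFCQ by Theorem 5.1. The multipliers of the constraints that are inactive there tend to zero. The remaining multipliers are bounded, since otherwise a normalized subsequence would contradict the MFCQ. Hence $(\bar x,\bar s)$ is stationary for $L(t)$. By Theorems 5.1 and 2.1, $\bar x$ is strongly stationary.

2\. Fix a pair $j$ and suppress this index. Let $\kappa^l,\eta_0^l,\eta_1^l,\eta_2^l$ be the multipliers of (5.1), and define

$$
(\nu_1^l,\nu_2^l,\delta^l)=\kappa^l\nabla E+\sum_{i=0}^2\eta_i^l\nabla G_i-\gamma\nabla\rho .
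$$

The gradients are taken with respect to $(x_1,x_2,s)$ at the $l$-th point. By $\varepsilon_l$-stationarity, $|\delta^l|\le\varepsilon_l$. Restoring the index $j$, we also have

$$
\nabla f(x^l)-\nabla g(x^l)\lambda^l-\nabla h(x^l)\mu^l-\sum_{j=1}^p\big(\nu_{1j}^le_{1j}+\nu_{2j}^le_{2j}\big)\to0 . \tag{6.1}
$$

After passing to a subsequence, each pair belongs to one of the following three cases for all $l$.

*Case 1: $z^l\ge t_l$.* Here $E=2x_2^l\to0$, so $\bar x_2=0$ and $\bar x_1\ge0$. The formulas (5.3) also hold at infeasible points with $z\ge t_l$. They give

$$
\nu_1^l=-\gamma\,\partial_z\rho,\qquad \gamma\,\partial_s\rho=\eta_0^l-\eta_2^l-\delta^l .
$$

We multiply the second equation by $s^l-1/2$ and use $G_0=s$ and $G_2=1-s$. This yields

$$
2\gamma\rho=\eta_0^lG_0+\eta_2^lG_2-\tfrac12(\eta_0^l+\eta_2^l)-\delta^l\big(s^l-\tfrac12\big)\le5\varepsilon_l .
$$

Since $\varepsilon_l/t_l\to0$, it follows that $\gamma\,\chi(z^l/t_l)(s^l-\tfrac12)^2\to0$. Therefore

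$$
|\nu_1^l|\le6\gamma\,\chi(z^l/t_l)^{1/2}\big(s^l-\tfrac12\big)^2\to0 .
$$

*Case 2: $z^l\le-t_l$.* By symmetry, $\bar x_1=0$, $\bar x_2\ge0$, and $\nu_2^l\to0$.

*Case 3: $|z^l|<t_l$.* Here $\nabla\rho=0$. Let $\tilde E$ and $\tilde G_i$ be the functions in (5.1) for $t=1$. For general $t$ we have

$$
E(y,s)=t\tilde E(y/t,s),\qquad G_i(y,s)=\tilde G_i(y/t,s).
$$

Put $\tilde w^l=(y^l/t_l,s^l)$. Since $|z^l/t_l|<1$ and $|\tilde E(\tilde w^l)|\le\varepsilon_l/t_l$, these points are bounded. Along a subsequence they converge to some $\tilde w=(\tilde y,\bar s)\in M_1$. In particular $\bar x_1=\bar x_2=0$. By the chain rule,

$$
(\nu_1^l,\nu_2^l,\delta^l/t_l)=\kappa^l\nabla\tilde E(\tilde w^l)+\sum_{i=0}^2\frac{\eta_i^l}{t_l}\nabla\tilde G_i(\tilde w^l). \tag{6.2}
$$

The condition $\varepsilon_l/t_l\to0$ gives $\delta^l/t_l\to0$ and $\liminf\eta_i^l/t_l\ge0$. It also gives $\eta_i^l/t_l\to0$ whenever $\tilde G_i(\tilde w)>0$.

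Suppose that $(\nu_1^l,\nu_2^l)$ converges along a subsequence to $\nu$. By the LICQ at $\tilde w$, all coefficients in (6.2) then converge along this subsequence. Lemma 5.1 shows that $\nu\in K_1(\tilde y)$, and hence $\nu_1\nu_2\ge0$.

The three cases show that $\bar x$ is feasible for (1.1). They also show that $\nu_{1j}^l\to0$ for $j\notin I_1(\bar x)$ and $\nu_{2j}^l\to0$ for $j\notin I_2(\bar x)$. Furthermore, $\lambda_i^l\ge-\varepsilon_l$, and $\lambda_i^l\to0$ for $i\notin I_g(\bar x)$.

If $(\lambda^l,\mu^l,\nu^l)$ were unbounded, dividing (6.1) by its norm would yield, along a subsequence, a nontrivial vanishing combination (2.1) with $\lambda\ge0$. This contradicts the MPEC-MFCQ. So a subsequence of the multipliers converges, and its limit represents $\nabla f(\bar x)$ in the form (2.1) with $\lambda\ge0$. In each of the three cases the limit satisfies $\nu_{1j}\nu_{2j}\ge0$. Thus $\bar x$ is C-stationary. □

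Theorem 4.2 shows that, under Assumptions 4.1 and with an unchanged objective, the first part of Theorem 6.1 cannot be achieved with fewer auxiliary variables. The same is true of the second part for schemes that depend on $t$ by scaling. Up to positive factors in the constraints, both $R(t)$ and $L(t)$ depend on $t$ in this way.

**EXAMPLE 6.1.** Let $c$ be a formulation that satisfies the hypotheses of Theorem 4.2, with $\bar w$ and $a$ as in (4.1). Consider

$$
\min\ a^T(x_1-x_2)\quad\text{s.t.}\quad0\le x_1\perp x_2\ge0,
$$

and relax it by the constraints $c(y/t,s)\ge0$. Take points $(y^i,s^i)\to\bar w$ and multipliers $\lambda^i\ge0$ that realize (4.1). For fixed $t>0$, all residuals in Definition 2.2 tend to zero at the points $(ty^i,s^i)$ with multipliers $t\lambda^i$.

Hence, for every sequence $t_l\downarrow0$ and every choice of tolerances $\varepsilon_l>0$, there are $\varepsilon_l$-stationary points whose $y$-components converge to the origin. The MPEC-LICQ holds there, and the unique multipliers are $\nu_1=a$ and $\nu_2=-a$. Since $a\ne0$, the limit is not C-stationary.

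## REFERENCES

- [AC84] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, Berlin, 1984.
- [AMRS16] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. A cone-continuity constraint qualification and algorithmic consequences. *SIAM J. Optim.*, 26(1):96–110, 2016.
- [AMRS18] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva. Strict constraint qualifications and sequential optimality conditions for constrained optimization. *Math. Oper. Res.*, 43(3):693–717, 2018.
- [AMS10] R. Andreani, J. M. Martínez, and B. F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.*, 20(6):3533–3554, 2010.
- [Fil88] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, Dordrecht, 1988.
- [GJR86] J. Guddat, H. Th. Jongen, and J.-J. Rückmann. On stability and stationary points in nonlinear optimization. *J. Austral. Math. Soc. Ser. B*, 28:36–56, 1986.
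- [HKS13] T. Hoheisel, C. Kanzow, and A. Schwartz. Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. *Math. Program.*, 137:257–288, 2013.
- [KS15] C. Kanzow and A. Schwartz. The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. *Math. Oper. Res.*, 40(2):253–275, 2015.
- [LKB24] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, version of March 2024.
- [LS26] S. Lämmel and V. Shikhman. Solving mathematical programs with complementarity constraints by disjunctive regularizations. arXiv:2605.29757, 2026.
- [Sch01] S. Scholtes. Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. *SIAM J. Optim.*, 11(4):918–936, 2001.
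- [Ste12] O. Stein. Lifting mathematical programs with complementarity constraints. *Math. Program.*, 131:71–94, 2012.
- [VU09] S. Veelken and M. Ulbrich. A new relaxation scheme for mathematical programs with equilibrium constraints. Preprint, Optimization Online, 2009. Published under the names S. Steffensen and M. Ulbrich in *SIAM J. Optim.*, 20(5):2504–2539, 2010. Our numbering refers to the preprint.

## Appendix A

Lemmas 3.2 and 4.1 rely on the following classical facts about differential inclusions; see [AC84, Chapter 2, Sections 1 and 2] or [Fil88, §7]. Part 3 is Kneser's theorem. A solution is an absolutely continuous function that satisfies the inclusion almost everywhere.

**LEMMA A.1.** *Let $\mathcal F$ be a set-valued map on $\mathcal B_\delta(\bar w)\subset\mathbb R^N$ with closed graph and with nonempty convex values contained in $\mathcal B_L(0)$. Let $T=\delta/(4L)$, and consider solutions of $w'\in\mathcal F(w)$ on $[0,T]$ with initial points in $\mathcal B_{\delta/2}(\bar w)$.*

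1. *A solution exists for every such initial point.*
2. *Every sequence of solutions whose initial points converge to $w^0$ has a subsequence that converges uniformly to a solution with initial point $w^0$.*
3. *For each initial point, the set of endpoints $w(T)$ of all solutions is connected.*
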